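# Logarithmic Limits on the Localization of a Diffuse Extended Target by Widely Separated Antenna Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy with which widely separated antenna arrays can locate an extended target is studied as the number of arrays or the signal-to-noise ratio (SNR) grows. The target is a stationary square of side $2a$, filled with independent Gaussian scatterers and observed once in the far field. This model is commonly used to justify independent path reflectivities.

Let $S\ge e$ be the total received SNR, $K$ the largest bistatic wavenumber, and $n=1+\log S/\log(e+(\log S)/(Ka))$. For every array geometry, waveform set and estimator, the worst-case mean squared error (MSE) over centers in a square of side $a$ is shown to be at least a constant times $a^2/(n^2(n+Ka)^3)$. When $S\ge(Ka)^3$ and only the center is unknown, a phase-synchronized ring of $O(n+Ka)$ antennas attains this bound within an absolute constant. For fixed $Ka$ and $S\to\infty$, the best achievable MSE is asymptotic to $640\,a^2(\log\log S/\log S)^5$. At a fixed SNR per path, the error for such a target therefore falls only logarithmically with the number of paths.

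**Index Terms.** Distributed arrays, MIMO radar, extended target, Cramér–Rao lower bound (CRLB), maximum likelihood (ML) estimate, minimax error.

## I. Introduction

Multiple-input multiple-output (MIMO) radar with widely separated antennas exploits the different reflectivities that an extended target shows in different directions. Fishler *et al.* [2] derived this effect by modeling the target as a rectangle filled with independent scatterers. Later estimation studies usually kept the conclusion of that derivation, a point response multiplied by an independent reflectivity on each path. In that model the ML estimator is consistent and efficient as the number of paths grows [3].

Khomchuk, Blum and Bilik [1] extended this theory to several extended targets observed by $M_t$ transmitting arrays and $M_r$ receiving arrays of $L_r$ elements. They derived CRLBs and studied the limits $M_tM_r\to\infty$ and $L_r\to\infty$. Their Fisher information matrix (FIM) is a sum of $M_tM_r$ terms. For a nondegenerate geometry and a fixed SNR per path, the predicted MSE is therefore of order $1/(M_tM_r)$.

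A target of fixed size, however, cannot supply arbitrarily many independent reflectivities, and at high SNR its response is distinguishable from that of a point. This paper determines how far the gains in [1] can be pushed when the scatterers are kept in the model.

Several earlier works are close to this question. He *et al.* [4] give a general CRLB that allows correlated reflectivities. CRLBs for extended targets are known for vehicle contours [5], large reflectors [6] and angularly spread sources [7]. The glint error of conventional trackers is classical [8]. Recent work on speckle bounds the error of multilook imaging [9] and the number of looks needed to distinguish closely matched scenes [10]. To the author's knowledge, none of these gives the best localization error over all radars, or its dependence on the SNR.

The proofs borrow two ideas. Truncating a band-limited function at a polynomial degree set by the noise is standard in stable extrapolation [11]. Estimation on a grid followed by one scoring step is due to Le Cam [12].

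The contributions, all for one stationary diffuse target, are:

- a) a nonasymptotic lower bound for a square target and every far-field radar (Theorem 1);
- b) a synchronized ring that attains it within an absolute constant when $S\ge(Ka)^3$ (Theorem 2);
- c) the exact asymptotic error for fixed $Ka$ (Theorem 3);
- d) a weaker logarithmic lower bound for all convex shapes, which also allows spherical wavefronts (Proposition 2).

Section II gives the signal model. Section III proves the lower bounds, and Section IV constructs the estimators. Section V evaluates a bound numerically, and Section VI concludes. Standard facts are collected in Appendix D and cited as (D1)–(D5).

## II. Signal Model

Lengths are measured in units of $a$, so the MSE is measured in units of $a^2$. Put $b=Ka$.

*Assumption 1 (Diffuse target):* The target occupies $\mathcal T_\psi=\psi+[-1,1]^2$, with unknown center $\psi\in\Psi=[-\frac12,\frac12]^2$. Its scattering density is a circular complex Gaussian white noise $W$ of unit intensity, which stays fixed during the observation.

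All possible targets lie in $\mathcal U=[-\frac32,\frac32]^2$. Consider a transmitting and a receiving element in the unit directions $\mathbf u_t$ and $\mathbf u_r$. At wavelength $\lambda$, the far-field echo of a scatterer at $\mathbf x=(x,y)$ is proportional to $e^{j\kappa\cdot\mathbf x}$, where $\kappa=(2\pi a/\lambda)(\mathbf u_t+\mathbf u_r)$. Beamforming, modulation and sampling form linear combinations of these echoes.

*Assumption 2 (Far field):* The response $\mathbf h(\mathbf x)$ of all receiver samples to a unit scatterer is a finite sum $\sum_i\mathbf c_ie^{j\kappa_i\cdot\mathbf x}$ with $\|\kappa_i\|\le b$. The vectors $\mathbf c_i$ and their dimension are arbitrary.

One may always take $K=4\pi/\lambda_{\min}$, whatever the number and size of the arrays.

*Assumption 3 (White noise):* The noise $\mathbf e\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ is independent of $W$.

The data and their covariance are
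$$
\mathbf r=\int_{\mathcal T_\psi}\mathbf h\,dW+\mathbf e,\qquad 
\mathbf R_\psi=\mathbf I+\int_{\mathcal T_\psi}\mathbf h\mathbf h^H\,d\mathbf x. \tag{1}
$$
The total SNR is $S=4\sup_{\mathbf x}\|\mathbf h(\mathbf x)\|^2$, and $S\ge e$ is assumed. The performance measure is
$$
\mathcal R=\inf_{\hat\psi}\sup_{\psi\in\Psi}E_\psi\|\hat\psi-\psi\|^2,
$$
where biased estimators are allowed. Everything except $\psi$ is known. The lower bounds remain valid when nuisance parameters are added or $\Psi$ is enlarged.

In this model, the reflectivity $\alpha_{kl}$ of [1] is $\int_{\mathcal T_\psi} e^{j\kappa_{kl}\cdot\mathbf x}dW$. Two paths whose wavenumbers differ by $(\Delta_x,\Delta_y)$ have correlation of modulus $|\operatorname{sinc}\Delta_x\operatorname{sinc}\Delta_y|$, where $\operatorname{sinc}t=(\sin t)/t$. Independence is thus a good approximation for a few well-separated paths. It must fail as $M_tM_r\to\infty$, because all wavenumbers lie in one disc.

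Throughout,
$$
\ell=\log S,\qquad \Lambda=\log(e+\ell/b),\qquad n=1+\ell/\Lambda,\qquad F=n^2(n+b)^3. \tag{2}
$$
Positive constants $c,C$ are absolute unless stated otherwise, and $\asymp$ means equality up to such constants. The $L^2$ norm on a set $Y$ is $\|\cdot\|_Y$, and the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.

## III. CRLB

### A. A Bound for Every Radar

By (D1), every directional derivative of $\mathbf h$ of order $d$ has norm at most $\frac12\sqrt S\,b^d$. The Taylor polynomial of degree less than $d$ therefore has error at most
$$
\tfrac12\sqrt S\,(bs)^d/d! \tag{3}
$$
within distance $s$ of the expansion point.

**Lemma 1.** If $0<s\le3$ and the integer $d$ satisfies $d\ge9(n+bs)$, then $(bs)^d/d!\le S^{-4}$.

*Proof.* Let $t=\ell/b$. Since $\Lambda\le\sqrt{e+t}$, we have $t/\Lambda\ge\sqrt{e+t}-2$. Hence
$$
d/(bs)\ge9+3t/\Lambda\ge3\sqrt{e+t}\ge e^{1+\Lambda/2}.
$$
It follows that $(bs)^d/d!\le(ebs/d)^d\le e^{-d\Lambda/2}\le S^{-9/2}$. ∎

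**Theorem 1.** Under Assumptions 1–3, both diagonal entries of the FIM for $\psi$ are at most $CF$, and
$$
\mathcal R\ge\frac{c}{n^2(n+b)^3}.
$$
If the data consist of $N_b$ independent blocks of the form (1), each with SNR at most $S$ and with wavenumbers in some disc of radius $b$, then $\mathcal R\ge c/(N_bF)$.

*Proof.* Write $\mathbf R=\mathbf R_\psi$, $x_\pm=\psi_x\pm1$ and $Y=\psi_y+[-1,1]$. Differentiating (1) gives
$$
\mathcal I_{xx}=\|\mathbf R^{-1/2}(\mathbf B_+-\mathbf B_-)\mathbf R^{-1/2}\|_{\rm HS}^2,\qquad 
\mathbf B_\pm=\int_Y\mathbf h(x_\pm,y)\mathbf h(x_\pm,y)^Hdy.
$$
All the information therefore comes from the edges. We bound the norm and the effective rank of each edge term.

*Norm.* Take $s=\min(1,n/b)$ and $d=\lceil18n\rceil$. Fix a vector $\mathbf v$ and put $f=\mathbf v^H\mathbf h$. By (3) and Lemma 1, $f(\cdot,y)$ is within $\|\mathbf v\|$ of a polynomial of degree less than $d$ on $[x_+-2s,x_+]$. Then (D2) gives
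$$
|f(x_+,y)|\le\frac d{\sqrt{2s}}\|f(\cdot,y)\|_{[x_+-2s,\,x_+]}+(d+1)\|\mathbf v\|.
$$
Square and integrate over $Y$. Since $\mathbf v^H\mathbf R\mathbf v=\|\mathbf v\|^2+\|f\|^2_{\mathcal T_\psi}$,
$$
\mathbf v^H\mathbf B_+\mathbf v\le Cn(n+b)\,\mathbf v^H\mathbf R\mathbf v. \tag{4}
$$

*Effective rank.* Define $Vg=\mathbf R^{-1/2}\int_Y\mathbf h(x_+,y)g(y)\,dy$ on $L^2(Y)$, so that $VV^*=\mathbf R^{-1/2}\mathbf B_+\mathbf R^{-1/2}$. Let $\Pi$ project onto the polynomials of degree less than $d'=\lceil9(n+b)\rceil$. By (3), Lemma 1 and $\mathbf R\succeq\mathbf I$, we have $\|V(1-\Pi)\|_{\rm HS}^2\le2$. Using (4),
$$
\|VV^*\|_{\rm HS}\le\|V\Pi V^*\|_{\rm HS}+2\le\sqrt{d'}\,\|V\|^2+2\le C\sqrt F.
$$
The other three edges are treated in the same way, and (D3) gives the bound on $\mathcal R$.

Finally, multiplying $\mathbf h$ by $e^{j\kappa_0\cdot\mathbf x}$ leaves $\mathbf R_\psi$ unchanged, so the center of the wavenumber disc is irrelevant. Fisher information adds over independent blocks. ∎

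The last statement of the theorem applies when the independence assumed in [1] is granted, by giving each path its own scattering density. Then $N_b=M_tM_r$, and $b$ measures only the spread of wavenumbers within one path. Even in that case, a fixed radar gains only logarithmically from increased SNR.

### B. An Explicit Bound

A sharper constant follows from comparing the radar with an ideal sensor that measures moments of $W$ without noise.

Let $\mathbf q(\mathbf x)$ list the products of orthonormal Legendre polynomials of total degree at most $p$. Define real matrices by $\partial_i\mathbf q=\mathbf D_i\mathbf q$ for $i\in\{x,y\}$, and put $\mathbf A_i=\mathbf D_i+\mathbf D_i^T$. The matrices $\mathbf D_i$ commute, and $\mathbf q(\mathbf x+\psi)=e^{\psi\cdot\mathbf D}\mathbf q(\mathbf x)$. The ideal sensor observes
$$
\mathbf X=\int_{\mathcal T_\psi}\mathbf q\,dW=e^{\psi\cdot\mathbf D}\mathbf Z,\qquad\mathbf Z\sim\mathcal{CN}(\mathbf 0,\mathbf I). \tag{5}
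$$
Its FIM has entries $\operatorname{Tr}(\mathbf A_i\mathbf A_{i'})$. Differentiation lowers the degree, so $\operatorname{Tr}(\mathbf D_i\mathbf D_{i'})=0$. Each Legendre polynomial is orthogonal to its derivative, so $\operatorname{Tr}(\mathbf D_x\mathbf D_y^T)=0$. By (D2), the FIM is $I_p$ times the identity, where
$$
I_p=\sum_{k=0}^p(p-k+1)k(k+1)(2k+1)=\frac{p(p+1)(p+2)(p+3)(2p+3)}{20}\sim\frac{p^5}{10}. \tag{6}
$$

**Proposition 1.** Under Assumptions 1–3, for every integer $p\ge0$,
$$
\mathcal R\ge\frac2{I_p+4\pi^2}-2\sqrt S\,\frac{(3b/\sqrt2)^{p+1}}{(p+1)!}. \tag{7}
$$

*Proof.* Replace $\mathbf h$ in (1) by its Taylor polynomial of total degree $p$ at the origin. The new data are a function of $(\mathbf X,\mathbf e)$. By (D3), their minimax MSE is at least the first term of (7).

Given $W$, the old and new data are Gaussian with identity covariance. By (3), the difference of their means has root mean square at most $\sqrt S(3b/\sqrt2)^{p+1}/(p+1)!$. By (D4), this also bounds the total variation distance between the two data distributions. Estimators may be restricted to $\Psi$, where the loss is at most 2. ∎

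### C. Other Shapes and Wavefronts

**Proposition 2.** Replace the square by any convex body $\mathcal T$, with $\Psi+\mathcal T$ inside the disc of radius $r_0$ about the origin. Replace Assumption 2 by the condition that $\mathbf h$ extends holomorphically to the ball of radius $2r_0$ in $\mathbb C^2$, with $\|\mathbf h\|\le e^L$ there and $L\ge1$. Then $\mathcal R\ge c_{\mathcal T}L^{-6}$.

*Proof.* Use a real orthonormal polynomial basis on $\mathcal T$ in (5). Its dimension is $O(p^2)$, and $\|\mathbf D_i\|\le C_{\mathcal T}p^2$ by (D5). The Fisher information is therefore $O(p^6)$. Cauchy's estimate bounds the Taylor remainder by $e^L2^{-p}$. The proof of Proposition 1 now gives
$$
\mathcal R\ge c_{\mathcal T}p^{-6}-C_{\mathcal T}e^L2^{-p}.
$$
Take $p$ to be a sufficiently large multiple of $\lceil L\rceil$. ∎

For example, consider isotropic single-element antennas at distance at least $8r_0$. Each antenna-to-scatterer distance extends holomorphically to this ball and varies there by $O(r_0)$. Exact spherical wavefronts with power-law loss are thus covered with $L=O(\log S+b)$, for fixed $r_0$.

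## IV. Maximum Likelihood Estimation

### A. Finite $M_tM_r$

Consider the circular placement simulated in [1], with single-element arrays and a single wavelength. The directions $\mathbf u_{tk}$ are equally spaced on the unit circle, and so are the directions $\mathbf u_{rl}$. The antennas are phase synchronized, and each path gives one sample:
$$
[\mathbf h(\mathbf x)]_{kl}=\sqrt{\frac S{4M_tM_r}}\;e^{j\frac b2(\mathbf u_{tk}+\mathbf u_{rl})\cdot\mathbf x},\qquad M_t,M_r\ge27(n+b). \tag{8}
$$
Let $\tilde\psi$ maximize the likelihood of (1) over the square grid in $\Psi$ with spacing $\delta=1/\lceil C_0\sqrt F\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 2.** For the ring (8) with $S\ge\max(e,b^3)$,
$$
\sup_{\psi\in\Psi}E_\psi\|\tilde\psi-\psi\|^2\le\frac C{n^2(n+b)^3}.
$$

The proof uses two lemmas, proved in Appendices A and B. The first says that the ring can synthesize any band-limited spatial filter. The second supplies filters that are sensitive to the position of an edge.

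**Lemma 2.** For the ring (8), there is a conjugate-linear map $\phi\mapsto\mathbf v_\phi$, defined on the functions in $L^2(\mathbb R^2)$ with spectrum in $\{\|\kappa\|\le b\}$, such that
$$
\|\mathbf v_\phi\|\le bS^{-1/2}\|\phi\|_{\mathbb R^2},\qquad
\|\phi-\mathbf v_\phi^H\mathbf h\|_{\mathcal U}\le3bS^{-2}\|\phi\|_{\mathbb R^2}.
$$

**Lemma 3.** If $n$ exceeds an absolute constant, there are a number $\tau\asymp1/(n(n+b))$, a function $f$, and a linear space $\mathcal G$ of dimension at least $c(n+b)$ with the following properties. The function $f$ and all $g\in\mathcal G$ have spectrum in $[-b/2,b/2]$, and
$$
\|f\|_{\mathbb R}^2\le S^{1/10},\qquad\|f\|^2_{[-2,0]}\le4,\qquad\|g\|_{\mathbb R}^2\le S^{1/10}\|g\|^2_{[-1/2,1/2]},
$$
$$
\|f\|^2_{[u-2,u]}-\|f\|^2_{[-2,0]}\ge\tfrac12\min(u/\tau,1)\qquad(0\le u\le1). \tag{9}
$$

*Proof of Theorem 2.* Suppose first that $n$ is bounded. If $b>1$, then $\ell/\log(e+\ell)\le n$ bounds $S$, and hence bounds $b\le S^{1/3}$. So $F$ is bounded, and any estimator with values in $\Psi$ suffices. We may therefore assume that $n$, and with it $S\ge e^{n-1}$, exceeds any required absolute constant.

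*Step 1: separating two grid points.* Let $\psi\ne\psi'$ be grid points. By symmetry, suppose that $u=\|\psi-\psi'\|_\infty$ is attained in the $x$ coordinate. Put $\gamma=\min(u/\tau,1)$. Since $u\ge\delta$,
$$
\gamma\ge c(n+b)^{-1/2}\ge cS^{-1/2}.
$$

Let $Y$ and $Y'$ be the $y$-ranges of the two targets. Both contain $[-\frac12,\frac12]$. Diagonalize the Hermitian form $\|g\|_{Y'}^2-\|g\|_Y^2$ on $\mathcal G$. After exchanging $\psi$ and $\psi'$ if necessary, the form is nonnegative on a subspace $\mathcal G_0$ of at least half the dimension. Assume $\psi_x'=\psi_x+u$. The other sign is handled by reflecting $f$.

For $g\in\mathcal G_0$ with $\|g\|_Y=1$, put $\phi(x,y)=f(x-\psi_x-1)g(y)$. Lemma 3 gives
$$
\|\phi\|_{\mathbb R^2}\le S^{1/10},\qquad\|\phi\|^2_{\mathcal T_\psi}\le4,\qquad\|\phi\|^2_{\mathcal T_{\psi'}}\ge\|\phi\|^2_{\mathcal T_\psi}+\gamma/2.
$$
Since $b\le S^{1/3}$, the vector $\mathbf v=\mathbf v_\phi$ satisfies $\|\mathbf v\|\le1$ and $\|\phi-\mathbf v^H\mathbf h\|_{\mathcal U}\le3/S$. Hence
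$$
\mathbf v^H\mathbf R_\psi\mathbf v\le6,\qquad
\mathbf v^H(\mathbf R_{\psi'}-\mathbf R_\psi)\mathbf v\ge\gamma/2-30/S\ge\gamma/4.
$$
In particular, $g\mapsto\mathbf v$ is injective. By the Courant–Fischer theorem, at least $c(n+b)$ eigenvalues of $\mathbf R_\psi^{-1}\mathbf R_{\psi'}$ are at least $1+\gamma/24$. Writing $\mathcal L_\psi$ for the density of $\mathbf r$, (D4) yields
$$
\int\sqrt{\mathcal L_\psi\mathcal L_{\psi'}}\le e^{-c(n+b)\gamma^2}\le e^{-c'\min(F\|\psi-\psi'\|^2,\;n+b)}. \tag{10}
$$

*Step 2: centers off the grid.* Let $\psi\in\Psi$, and let $\psi_0$ be a nearest grid point. Let $\nu_i$ be the eigenvalues of $\mathbf R_{\psi_0}^{-1}\mathbf R_\psi$. Theorem 1 and the path inequality in (D4) give
$$
\Big(\sum_i\log^2\nu_i\Big)^{1/2}\le C\delta\sqrt F\le\tfrac14,
$$
where the last inequality fixes $C_0$. Consequently $\int\mathcal L_\psi^2/\mathcal L_{\psi_0}\le2$, by (D4).

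Under $\psi_0$, a grid point $t$ is selected with probability at most $\int\sqrt{\mathcal L_t\mathcal L_{\psi_0}}$. The Cauchy–Schwarz inequality and (10) now give
$$
P_\psi(\tilde\psi=t)\le\sqrt{2P_{\psi_0}(\tilde\psi=t)}\le2e^{-c\min(F\|t-\psi_0\|^2,\;n+b)}. \tag{11}
$$
The grid has $O(F)$ points, and $F\delta^2\asymp1$. Summing (11) bounds the MSE by $C/F+CFe^{-c(n+b)}$. This is $O(1/F)$, because $F\le(n+b)^5$. ∎

For an electrically large target with $(Ka)^3\le S\le e^{Ka}$, we have $n\asymp\log S$. In physical units, Theorems 1 and 2 then show that the best MSE over all radars has order
$$
\frac1{aK^3\log^2S}. \tag{12}
$$

### B. Large $M_tM_r$

**Theorem 3.** Fix $b>0$ and let $S\to\infty$. Uniformly over all radars satisfying Assumptions 1–3,
$$
\mathcal R\ge(640+o(1))\left(\frac{\log\log S}{\log S}\right)^5,
$$
and the ring (8) achieves equality.

*Proof.* Fix $\eta\in(0,1)$ and use $p=\lceil(1+\eta)\ell/(2\log\ell)\rceil$ in (7). By Stirling's formula, the subtracted term is $S^{-\eta/2+o(1)}$. Thus $\mathcal R\ge(20+o(1))p^{-5}$ by (6).

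For $p=\lfloor(1-\eta)\ell/(2\log\ell)\rfloor$, Appendix C shows that one scoring step from $\tilde\psi$ achieves MSE at most $(20+o(1))p^{-5}$. Let $\eta\to0$, and note that $20\cdot2^5=640$. ∎

In particular, let $M_t=M_r\to\infty$ on the ring at a fixed SNR per path. Then $S$ is proportional to $M_tM_r$, and the minimax MSE in physical units is asymptotic to
$$
640\,a^2\left(\frac{\log\log(M_tM_r)}{\log(M_tM_r)}\right)^5. \tag{13}
$$
The leading term does not depend on the wavelength. If the total transmitted energy is fixed instead, as in [1], then $S$ is proportional to $M_r$ and (13) is multiplied by 32.

The lower bound also applies as $L_r\to\infty$ at a fixed SNR per element, since $K$ stays bounded and $S$ grows only linearly in $L_r$.

## V. Numerical Example

The bound (7) contains no unspecified constants. The table evaluates it for $Ka=1$ and compares it with the scale $a/\sqrt S$ of a regular parametric error.

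| Total SNR | $p$ | $I_p$ | Lower bound on root MSE | $a/\sqrt S$ |
|---|---|---|---|---|
| 100 dB | 19 | 359,898 | $2.2\times10^{-3}a$ | $10^{-5}a$ |
| 200 dB | 25 | 1,302,210 | $1.2\times10^{-3}a$ | $10^{-10}a$ |

An additional 100 dB lowers the bound by less than a factor of two.

Formula (13) is a limit statement and requires $\log S\gg Ka$. For targets many wavelengths across, (12) is the relevant law. At moderate SNR it can lie far below the CRLBs of [1], and it then places no restriction on their use.

## VI. Conclusions

The large-$M_tM_r$ efficiency result of [1] concerns a point response with independent reflectivities. The corresponding $1/(M_tM_r)$ error rate does not carry over to the diffuse target that motivates that model. For a square far-field target with $S\ge(Ka)^3$, the best MSE has order $a^2/(n^2(n+Ka)^3)$. A synchronized ring of $O(n+Ka)$ antennas reaches this order. Further antennas improve the order only through the energy they collect, and only logarithmically.

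The exact constant in (12) and the sharp rates for other shapes or unsynchronized radars are not determined here.

## Appendix A

This appendix proves Lemma 2. Define $Tg=\int_{\mathcal U}g\,\overline{\mathbf h}\,d\mathbf x$ on $L^2(\mathcal U)$, so that $T^*\mathbf w=\mathbf w^T\mathbf h$. The kernel of $T^*T$ is $\frac S4\Gamma_t(\mathbf z)\Gamma_r(\mathbf z)$, where $\mathbf z=\mathbf x-\mathbf x'$,
$$
\Gamma_t(\mathbf z)=\frac1{M_t}\sum_ke^{j\frac b2\mathbf u_{tk}\cdot\mathbf z},
$$
and $\Gamma_r$ is defined likewise.

Let $\Gamma$ be the corresponding average over the whole circle. An equally spaced average over $M_t$ points is exact for trigonometric polynomials of degree less than $M_t$. Since $\|\mathbf z\|/2\le3$, Taylor's theorem and Lemma 1 give $|\Gamma_t-\Gamma|\le2S^{-4}$, and the same holds for $\Gamma_r$. Replacing the kernel by $\frac S4\Gamma^2$ therefore changes the operator by at most $9S^{-3}$ in norm.

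The function $\Gamma^2$ is the characteristic function of $\frac b2(\mathbf u+\mathbf u')$ for independent uniform unit vectors. At radius $\rho<2$, the planar density of $\mathbf u+\mathbf u'$ is
$$
\frac1{\pi^2\rho\sqrt{4-\rho^2}}\ge\frac1{2\pi^2}.
$$
Let $Qg$ be the extension of $g$ by zero, projected onto the functions with spectrum in $\{\|\kappa\|\le b\}$. Plancherel's theorem gives
$$
\frac S{b^2}\|Qg\|^2_{\mathbb R^2}\le\|Tg\|^2+9S^{-3}\|g\|^2_{\mathcal U}.
$$

The last step is Douglas's factorization argument [13]. The map $(Tg,\,3S^{-3/2}g)\mapsto(\sqrt S/b)Qg$ is a contraction. Extend it by zero on the orthogonal complement of its domain, and take adjoints. For each band-limited $\phi$, this gives a pair $(\mathbf w,g)$, linear in $\phi$, with
$$
(\sqrt S/b)\,\phi|_{\mathcal U}=\mathbf w^T\mathbf h+3S^{-3/2}g,\qquad\|\mathbf w\|^2+\|g\|_{\mathcal U}^2\le\|\phi\|^2_{\mathbb R^2}.
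$$
Set $\mathbf v_\phi=bS^{-1/2}\overline{\mathbf w}$. ∎

## Appendix B

This appendix proves Lemma 3. Let $d=\lfloor\varepsilon n\rfloor$ for a small absolute $\varepsilon\le1/12$, and take $n$ large enough that $d\ge4$. Put
$$
H=6d/b,\quad s=\min(1,H),\quad\bar H=\max(1,H),\quad\tau=s/d^2,\quad w(x)=\operatorname{sinc}^{3d}(x/H).
$$
Then $\tau\asymp1/(n(n+b))$ and $\tau\le1/16$. The product of $w$ with any polynomial of degree at most $d$ is square integrable and has spectrum in $[-b/2,b/2]$.

We have $d\Lambda\le2\varepsilon\ell$ and $\bar H\le e^\Lambda$. For any given absolute $C$, a small enough $\varepsilon$ therefore ensures
$$
(C\bar H)^{3d}\le S^{1/10}. \tag{14}
$$

*The edge filter.* Define the Fejér polynomial $\Phi$, of degree $d$, by
$$
\Phi(\cos\theta)=\left(\frac{\sin((d+1)\theta/2)}{(d+1)\sin(\theta/2)}\right)^2.
$$
On $[-1,1]$ it satisfies $0\le\Phi(z)\le\min\{1,\,2/(d^2(1-z))\}$. Its Chebyshev coefficients are nonnegative and sum to one, so $\Phi\ge1$ on $[1,\infty)$.

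Let $f_0(x)=\Phi(1+x/s)w(x)$ and $f=f_0/\sqrt\tau$. We claim that
$$
|f_0(x)|\le\min(1,2\tau/|x|)\qquad(-2\le x\le0). \tag{15}
$$
For $x\ge-2s$, this is the bound on $\Phi$. Otherwise $s=H$ and $z=|x|/s\ge2$. Then (D2) gives
$$
|f_0(x)|\le(2z)^dz^{-3d}\le z^{-d}\le2/(d^2z),
$$
which proves (15).

It follows that $\|f_0\|^2_{[-2,0]}\le4\tau$. For $0\le u\le1$, it also follows that
$$
\|f_0\|^2_{[-2,u-2]}\le4\tau^2u\le\tfrac14\min(u,\tau).
$$
On $[0,\tau]$ we have $f_0^2\ge w^2\ge(1-1/(6d^4))^{6d}\ge\frac34$. Together these bounds prove (9).

For any real $x$, put $z=|x|/H$. By (D2), $|f_0(x)|\le(4\bar H)^d\max(1,z)^{-2d}$. Hence $\|f\|^2_{\mathbb R}\le4d^2\bar H(4\bar H)^{2d}$, which is at most $S^{1/10}$ by (14).

*The space $\mathcal G$.* If $H\ge1$, take $\mathcal G=\{Pw:\deg P\le d\}$. Since $b\le6d$, its dimension is at least $c(n+b)$. On $[-\frac12,\frac12]$ we have $w\ge\operatorname{sinc}^{3d}(\frac12)$, and (D2) gives
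$$
|P(y)|\le(d+1)\max(1,4|y|)^d\,\|P\|_{[-1/2,1/2]}\qquad(y\in\mathbb R).
$$
Therefore $\|Pw\|^2_{\mathbb R}\le(CH)^{3d}\|Pw\|^2_{[-1/2,1/2]}$.

If $H<1$, take all products of $\operatorname{sinc}y$ with a trigonometric polynomial of period one whose angular frequencies are at most $b/2-1$ in modulus. Since $b>6d\ge24$, the dimension is at least $c(n+b)$. Summing over periods gives $\|g\|^2_{\mathbb R}\le C\|g\|^2_{[-1/2,1/2]}$.

In both cases (14) completes the proof. ∎

## Appendix C

This appendix proves the upper bound in Theorem 3. Here $p=\lfloor(1-\eta)\ell/(2\log\ell)\rfloor$, so $n\asymp p$ and $F\asymp p^5$. Constants may depend on $b$ and $\eta$. All estimates are uniform in $\psi\in\Psi$.

*Step 1: recovering the moments.* Let $N=\lceil(1+\eta)p\rceil$ and $\mathcal K=[-b/2,b/2]^2$. Fix a multi-index $\alpha$ with $|\alpha|\le p$. On polynomials in $\kappa$ of total degree less than $N$, extraction of the coefficient of $\kappa^\alpha$ is a linear functional. By (D2), it is represented by integration against a function $\chi_\alpha$ with $\|\chi_\alpha\|_{\mathcal K}\le C^N$. Put
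$$
\phi_\alpha(\mathbf x)=\alpha!\,j^{-|\alpha|}\int_{\mathcal K}\chi_\alpha(\kappa)e^{j\kappa\cdot\mathbf x}d\kappa.
$$
Expanding the exponential and using Plancherel's theorem give
$$
\sup_{\mathcal U}|\phi_\alpha-\mathbf x^\alpha|\le C^Np!/N!,\qquad\|\phi_\alpha\|_{\mathbb R^2}\le C^Np!.
$$
By Lemma 2, $\mathbf v_{\phi_\alpha}^H\mathbf r$ estimates $\int_{\mathcal T_\psi}\mathbf x^\alpha dW$ with a Gaussian error whose root mean square is at most
$$
C^Np!\,(1/N!+S^{-1/2})\le e^{-cp\log p}.
$$
Changing to the Legendre basis costs a factor $C^p$. We obtain a linear statistic $\tilde{\mathbf X}$ of the data with
$$
E\|\tilde{\mathbf X}-\mathbf X\|^4\le e^{-cp\log p}. \tag{16}
$$

*Step 2: the score.* For $t\in\Psi$, the score of (5) is
$$
U_i(t)=(e^{-t\cdot\mathbf D}\mathbf X)^H\mathbf A_i\,(e^{-t\cdot\mathbf D}\mathbf X).
$$
Let $\tilde U_i(t)$ be the same expression evaluated at $\tilde{\mathbf X}$. Computing a translation in the monomial basis shows that $\|e^{\pm t\cdot\mathbf D}\|\le C^p$. Thus (16) gives $E|\tilde U_i(t)-U_i(t)|^2=o(1)$, uniformly in $t$.

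Each $\mathbf D_i$ is a direct sum of one-dimensional differentiation matrices. Bounding each by its Hilbert–Schmidt norm gives $\|\mathbf D_i\|\le(p+1)^2$.

The matrix $\mathbf A_i=\int_{[-1,1]^2}\partial_i(\mathbf q\mathbf q^T)$ is a difference of two edge integrals, each of rank at most $p+1$. Since $\|\mathbf A_i\|_{\rm HS}^2=I_p$, its nuclear norm is $O(p^3)$. Its trace is zero, so $\xi_i=\mathbf Z^H\mathbf A_i\mathbf Z$ has mean zero and variance $I_p$.

Fix $t$ such that $\zeta=\psi-t$ satisfies $\|\zeta\|\le p^{-5/2}\log p$. Expanding the matrix exponentials and applying (D4),
$$
EU_i(t)=\operatorname{Tr}\big(\mathbf A_ie^{\zeta\cdot\mathbf D}e^{\zeta\cdot\mathbf D^T}\big)=I_p\zeta_i+O(p^7\|\zeta\|^2),
$$
$$
\operatorname{var}(U_i(t)-\xi_i)=\|e^{\zeta\cdot\mathbf D^T}\mathbf A_ie^{\zeta\cdot\mathbf D}-\mathbf A_i\|_{\rm HS}^2=O(p^9\|\zeta\|^2).
$$
The remainder $\Delta(t)=\tilde U(t)-\xi-I_p(\psi-t)$ therefore satisfies
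$$
E\|\Delta(t)\|^2=O(p^4\log^4p). \tag{17}
$$

*Step 3: the estimator.* Let $\hat\psi$ be the point of $\Psi$ nearest to $\tilde\psi+\tilde U(\tilde\psi)/I_p$. Then
$$
\|\hat\psi-\psi\|\le\|\xi+\Delta(\tilde\psi)\|/I_p.
$$
By (11), the event $\|\tilde\psi-\psi\|>p^{-5/2}\log p$ has probability $O(p^5e^{-c\log^2p})=o(p^{-5})$. The loss on this event is at most 2.

Otherwise $\tilde\psi$ is one of $O(\log^2p)$ deterministic grid points. Summing (17) over them bounds the expected maximum of $\|\Delta(t)\|^2$ by $O(p^4\log^6p)=o(I_p)$. Since $E\|\xi\|^2=2I_p$,
$$
E\|\hat\psi-\psi\|^2\le(2+o(1))/I_p=(20+o(1))p^{-5}.\qquad∎
$$

## Appendix D: Useful Identities and Inequalities

**(D1)** *Bernstein's inequality.* A bounded function on $\mathbb R$ with spectrum in $[-b,b]$ satisfies $\sup|f'|\le b\sup|f|$.

**(D2)** *Polynomials* [14].

- If $\deg P<d$ and $Y$ is an interval of length $2s$, then $\sup_Y|P|\le d(2s)^{-1/2}\|P\|_Y$.
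- If $\deg P\le d$ and $|P|\le1$ on $[-1,1]$, then $|P(x)|\le\max(1,2|x|)^d$ on $\mathbb R$.
- The orthonormal Legendre polynomial $P_k$ has monomial coefficients bounded by $C^k$, and $\|P_k'\|^2_{[-1,1]}=k(k+1)(2k+1)/2$.

**(D3)** *Van Trees' inequality* [15]. Give each coordinate of $\psi$ the prior density $2\cos^2\pi t$ on $[-\frac12,\frac12]$, independently. In a smooth nonsingular Gaussian model whose diagonal FIM entries are at most $I$, every estimator has average MSE at least $2/(I+4\pi^2)$.

**(D4)** *Complex Gaussian vectors.* Let $\mathcal L_0,\mathcal L_1$ be centered densities with covariances $\mathbf R_0,\mathbf R_1$, and let $\nu_i$ be the eigenvalues of $\mathbf R_0^{-1}\mathbf R_1$. Then
$$
\int\sqrt{\mathcal L_0\mathcal L_1}=\prod_i\frac{2\sqrt{\nu_i}}{1+\nu_i},\qquad\int\frac{\mathcal L_1^2}{\mathcal L_0}=\prod_i\frac1{1-(\nu_i-1)^2},
$$
the second provided that all $\nu_i<2$. Every smooth positive definite path from $\mathbf R_0$ to $\mathbf R_1$ satisfies [16, Ch. 6]
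$$
\Big(\sum_i\log^2\nu_i\Big)^{1/2}\le\int_0^1\|\mathbf R_t^{-1/2}\dot{\mathbf R}_t\mathbf R_t^{-1/2}\|_{\rm HS}\,dt.
$$
The total variation distance between $\mathcal{CN}(\mu,\mathbf I)$ and $\mathcal{CN}(\mu',\mathbf I)$ is at most $\|\mu-\mu'\|$. For $\mathbf Z\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and Hermitian $\mathbf A$, the form $\mathbf Z^H\mathbf A\mathbf Z$ has mean $\operatorname{Tr}\mathbf A$ and variance $\|\mathbf A\|_{\rm HS}^2$.

**(D5)** *Markov's inequality* [17]. On a convex body $\mathcal T$, a polynomial of total degree at most $p$ satisfies $\|\partial_iP\|_{\mathcal T}\le C_{\mathcal T}p^2\|P\|_{\mathcal T}$.
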